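\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathbb H^1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{\mathcal D_{\rm KL}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Parametric Fokker--Planck Equation of Polynomial Size\\ for Every Potential with Bounded Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parametric Fokker--Planck equation of Liu, Li, Zha and Zhou replaces a Fokker--Planck equation on $\R^d$ by an ODE: the gradient flow of the relative entropy on the parameters of a generative model, in the pulled-back Wasserstein metric. Its error bounds are conditional on a residual whose dependence on the model was left open. We prove unconditional error bounds for a model whose size is polynomial in $d$. The generator is a polynomial map plus a small Gaussian noise of trainable size, and the metric carries a small scale-invariant damping. For every accuracy $\varepsilon$ and time horizon there is a degree $k$, independent of $d$, such that this ODE, in at most $(d+1)^{k+1}$ unknowns, follows the true solution to within $\varepsilon\sqrt d$ in Wasserstein distance. After a short initial layer it is also within $\varepsilon d$ in relative entropy. One model serves all potentials with a given Hessian bound, with no convexity, sparsity or weak coupling. Under a logarithmic Sobolev inequality the Wasserstein bound is uniform in time, and the semi-implicit scheme converges with a time step independent of $d$. We also show that the exponent of $d$ must diverge as $\varepsilon\to0$. The results bound the size of the ODE, not the cost of evaluating its right-hand side.
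\end{abstract}

\section{Introduction}
We study the Fokker--Planck equation
\begin{equation}\label{FPE}
\partial_t\rho=\nabla\cdot(\rho\nabla V)+\Delta\rho\quad\text{on }\R^d,\qquad \rho|_{t=0}=\rho_0,
\end{equation}
for large $d$. A general diffusion coefficient can be absorbed by rescaling $V$ and time. In high dimension the solution typically travels a Wasserstein distance of order $\sqrt d$ and dissipates an entropy of order $d$. It is then natural to ask for an error $\varepsilon$ per coordinate, that is, $W_2\le\varepsilon\sqrt d$. Grids and particles need exponentially many unknowns even for this. Indeed, by the Gaussian rate--distortion bound, a measure with $n$ atoms is at distance at least $n^{-1/d}\sqrt d$ from the standard Gaussian $p$.

Liu, Li, Zha and Zhou \cite{LLZZ} proposed to avoid this growth by evolving a generative model $\rho_\theta$, $\theta\in\R^m$, according to
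\begin{equation}\label{original}
\dot\theta=-G(\theta)^{-1}\nabla H(\theta).
\end{equation}
Here $H(\theta)$ is the free energy of $\rho_\theta$ and $G$ is the pullback of the Wasserstein metric. They bounded the error in terms of a number $\delta_0$, the largest squared distance from the Fokker--Planck velocity to a tangent space of the model. They singled out the dependence of $\delta_0$ on the model as a fundamental open problem \cite[Section 5.1]{LLZZ}. Behind it lies the question that motivates the method: is there a model of less than exponential size, chosen without knowledge of $V$, on which this gradient flow solves \eqref{FPE}? We answer this affirmatively for a damped form of \eqref{original}.

\subsection{The damped parametric Fokker--Planck equation}
Let $Z,N$ be independent with law $p$. Let $T_a=\sum_ja_j\Phi_j$ range over the polynomial maps $\R^d\to\R^d$ of degree at most $k$, where the $\Phi_j$ are orthonormal in the Gaussian Sobolev space. For $\theta=(a,s)$ let $\rho_\theta$ be the law of $T_a(Z)+e^sN$. The matrix $G$ is singular in general, since rotating $Z$ does not change $\rho_\theta$. We therefore solve
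\begin{equation}\label{ODE}
\dot\theta=-\big(G(\theta)+\lambda R(\theta)\big)^{-1}\nabla H(\theta),\qquad
R(\theta)=\begin{pmatrix}(1+|a|^2/d)^{-1}I&0\\0&d\end{pmatrix},
\end{equation}
with a small $\lambda>0$. The polynomials may be replaced by a $\tanh$ network with one hidden layer and fixed inner weights.

\subsection{Computational method}
We discretize \eqref{ODE} by the semi-implicit scheme of \cite{LLZZ},
\begin{equation}\label{scheme}
\theta_{n+1}\in\operatorname*{argmin}_\theta\Big\{\frac1{2h}(\theta-\theta_n)\tp\big(G(\theta_n)+\lambda R(\theta_n)\big)(\theta-\theta_n)+H(\theta)\Big\}.
\end{equation}
As in \cite{LLZZ}, the metric is defined through an inner least squares problem. Our generator need not be invertible, so the score $\nabla\log\rho_\theta$ requires a second one, the regression of $N$ on the sample. Neither problem involves $V$. We treat both as solved exactly and make no claim about their cost.

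\subsection{Main ideas}
We do not prove that $\delta_0$ is small. The argument rests on three other observations.
\begin{itemize}
\item (A weaker residual suffices.) The $W_2$ error is controlled, with dimension-free constants, by the residual tested against $1$-Lipschitz gradient fields $g$. No regularity of the exact or the computed score is needed.
\item (These tests are nearly tangent.) The field $g\circ T_a$ has a Sobolev norm comparable to that of $T_a$. It is therefore close to a polynomial of dimension-free degree. The scaling of $R$ makes the damping cost of this direction independent of $|a|$, while entropy dissipation still bounds the growth of $\log(1+|a|^2/d)$.
\item (The noise regulates itself.) The equation for $s$ bounds the Fisher information of $\rho_\theta$ well enough to control the error caused by the noise.
\end{itemize}

\subsection{Sketch of the error analysis}
Assume that $\|\nabla^2V\|_{\rm op}\le K$, together with the normalizations in Assumption \ref{ass}. The initial law $\rho_0=p$ is allowed.

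\medskip\noindent\textbf{Theorem \ref{main}} (Approximation error).
\emph{For every $t_*>0$ and $\varepsilon\in(0,1)$ there are a damping $\lambda$, an initial noise level and a degree $k\le\exp(C\varepsilon^{-4})$, all independent of $d$ and $V$, such that every solution of \eqref{ODE} satisfies
\[
W_2(\rho_{\theta_t},\rho_t)\le\varepsilon\sqrt d\quad(0\le t\le t_*),\qquad
\KL(\rho_{\theta_t}\|\rho_t)\le C\sqrt\varepsilon\,d\quad(\varepsilon\le t\le t_*).
\]
Here $C=C(K,t_*)$, and the number of unknowns is at most $(d+1)^{k+1}$.}

\medskip\noindent\textbf{Theorem \ref{uniform}} (Asymptotic convergence).
\emph{If the Gibbs distribution $\rho_*$ satisfies a logarithmic Sobolev inequality with constant $\alpha$, these parameters can be chosen in terms of $\varepsilon,K,\alpha$ alone so that, for all $t\ge0$,
\[
W_2(\rho_{\theta_t},\rho_t)\le\varepsilon\sqrt d,\qquad
\KL(\rho_{\theta_t}\|\rho_*)\le e^{-2\alpha t}\KL(\rho_0\|\rho_*)+\varepsilon d .
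\]}

Theorem \ref{discrete} proves the finite-time Wasserstein bound for the scheme \eqref{scheme}, with a number of steps independent of $d$. Theorem \ref{lower} shows that no linear model of size polynomial in both $d$ and $1/\varepsilon$ can satisfy Theorem \ref{uniform}, even for strongly convex potentials.

\subsection{Related work}
Jin, Liu, Wu, Ye and Zhou \cite{JLWYZ} replace $G$ by the $L^2(p)$ metric on maps and again bound the error by a projection residual. Our theorems also hold for their metric (Remark \ref{hatG}). Neural projected schemes in dimension one are analyzed in \cite{Zuo}. The estimates for probability flow methods in \cite{BV,LiLiu,ZhouLi} are conditional on a small loss or residual, or on approximation and optimization hypotheses. We know of no earlier bound for a parametric Wasserstein gradient flow that gives a model of polynomial size under a Hessian bound alone.

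Networks of polynomial size approximate solutions of backward Kolmogorov equations \cite{JSW}, but this concerns one observable at a time. A Hermite expansion \cite{CM} of the Euler--Maruyama scheme also gives a polynomial generator at a fixed time, with additional latent variables. Our point is dynamical: one autonomous, entropy-dissipating ODE on a fixed model finds such generators.

Several ingredients have precedents. Damped parametric dynamics are analyzed a posteriori in \cite{FLLN}. Generators with added Gaussian noise are the semi-implicit families of variational inference \cite{YZ,TR}; see \cite{DIVI} for a recent analysis of their training through a descent inequality. Bounding a mollification error by the Fisher information is familiar from blob methods \cite{CESW}. Our stability estimate relies on a theorem of Gozlan and Juillet \cite{GJ}. It is a dynamic counterpart of the comparison between $W_2^2$ and the Zolotarev distance in \cite{BB}, and the cost that we use is closely related to the metric extrapolation of \cite{GNT}. The convergence of the free energy is a quantitative form of the argument of Sandier and Serfaty \cite{SS}.

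\subsection{Organization of the paper}
Section \ref{s2} collects the results that we quote. Section \ref{s3} sets up the parametric equation, and Section \ref{s4} specifies the maps and the initial value. The error estimates are proved in Section \ref{s5} and the lower bound in Section \ref{s6}. A regularity lemma is proved in the appendix.

\section{Background on the Fokker--Planck equation}\label{s2}
All probability measures have finite second moments. For random vectors, $\ip XY=\E[X\cdot Y]$ and $\|X\|^2=\E|X|^2$. We identify a map $T$ with the random vector $T(Z)$. The Gaussian Sobolev space $\Hs$ of maps $\R^d\to\R^d$ has the norm
\[
\|T\|_1^2=\E|T(Z)|^2+\E\|\nabla T(Z)\|_F^2 .
\]

\begin{assumption}\label{ass}
For some $K\ge2$, the potential $V\in C^2(\R^d)$ satisfies $\|\nabla^2V\|_{\rm op}\le K$ and $|\nabla V(0)|\le K\sqrt d$. The initial law is $\rho_0=T^0_\sharp p$, where $\|T^0\|_1^2\le Kd$ and $\int|\nabla\log\rho_0|^2\rho_0\le Kd$.
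\end{assumption}

This is assumed through Section \ref{s5}. It implies $|\nabla V(y)|\le K(\sqrt d+|y|)$. We fix a horizon $t_*$. Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and $t_*$.

\subsection{As the law of a diffusion}
Let $S_t\mu$ be the law at time $t$ of the solution of $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ with $X_0\sim\mu$. Then $\rho_t=S_t\rho_0$. By Gronwall's inequality, two solutions driven by the same Brownian motion satisfy
\begin{equation}\label{sync}
|(X_t-X_t')-(X_0-X_0')|\le(e^{Kt}-1)|X_0-X_0'| .
\end{equation}
The Markov semigroup $Q_t$ is symmetric with respect to $e^{-V}dx$, so $e^V\rho_{t+\tau}=Q_\tau(e^V\rho_t)$. We also use the entropy--cost inequality \cite{BGL,AC}
\begin{equation}\label{harnack}
\KL(S_\tau\mu\|S_\tau\nu)\le\frac{K}{2(1-e^{-2K\tau})}\,W_2^2(\mu,\nu).
\end{equation}

\subsection{As a Wasserstein gradient flow}
Put $\cH(\rho)=\int(V+\log\rho)\rho$ and $\cI(\rho)=\int|\nabla V+\nabla\log\rho|^2\rho$. The free energy $\cH$ is $(-K)$-convex along Wasserstein geodesics, and $\rho_t$ is its gradient flow. We use the following consequences; see \cite[Chapters 10 and 11]{AGS} and \cite[Theorem 3.5]{MS}. For $0\le t\le t'$,
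\begin{gather}
\cH(\rho_t)-\cH(\rho_{t'})=\int_t^{t'}\cI(\rho_u)\,du,\qquad W_2(\rho_t,\rho_{t'})\le\int_t^{t'}\cI(\rho_u)^{1/2}du,\label{EDE}\\
\cH(\mu)-\cH(\nu)\le\cI(\mu)^{1/2}W_2(\mu,\nu)+\tfrac K2W_2^2(\mu,\nu),\label{HWI}
\end{gather}
and $e^{-2Kt}\cI(\rho_t)$ is nonincreasing on $[0,\infty)$. Since $\cI(\rho_0)\le Cd$, it follows that
\begin{equation}\label{BV}
\text{the supremum and the total variation of $t\mapsto\cI(\rho_t)$ on $[0,t_*+1]$ are at most $Cd$.}
\end{equation}

When $e^{-V}$ is integrable, let $\rho_*\propto e^{-V}$. Then $\cH$ and $\KL(\cdot\|\rho_*)$ differ by a constant. We say that $\rho_*$ satisfies LSI$(\alpha)$ if $\KL(\cdot\|\rho_*)\le\cI/(2\alpha)$. In that case \cite{OV}
\begin{equation}\label{LSI}
\KL(\rho_t\|\rho_*)\le e^{-2\alpha t}\KL(\rho_0\|\rho_*),\qquad W_2^2(\mu,\rho_*)\le\tfrac2\alpha\KL(\mu\|\rho_*).
\end{equation}

\subsection{Barycentric transport}
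Write $\nu'\le_c\nu$ if $\int\psi\,d\nu'\le\int\psi\,d\nu$ for all convex Lipschitz functions $\psi$.

\begin{theorem}[{Gozlan and Juillet \cite[Proposition 1.1 and Theorem 1.2]{GJ}}]\label{GJ}
For any $\mu,\nu$ on $\R^d$,
\[
\inf_{Y\sim\mu,\ X\sim\nu}\|Y-\E[X|Y]\|=\inf_{\nu'\le_c\nu}W_2(\mu,\nu').
\]
The first infimum is attained by a coupling with $\E[X|Y]=\nabla\varphi(Y)$, where $\varphi:\R^d\to\R$ is convex and $\nabla\varphi$ is $1$-Lipschitz.
\end{theorem}

\section{Parametric Fokker--Planck equation}\label{s3}
\subsection{The statistical manifold}
Let $E\subset\Hs$ be a finite-dimensional subspace with an $\Hs$-orthonormal basis $(\Phi_j)$. Put $T_a=\sum a_j\Phi_j$, so that $\|T_a\|_1=|a|$, and let $m=\dim E+1$. For a parameter $\theta=(a,s)\in\R^m$ and a direction $\eta=(b,\tau)\in\R^m$, set
\[
\sigma=e^s,\qquad A=(1+|a|^2/d)^{1/2},\qquad Y_\theta=T_a(Z)+\sigma N,\qquad Y_\theta^\eta=T_b(Z)+\tau\sigma N .
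\]
Thus $Y_\theta^\eta$ is the derivative of $Y_\theta$ in the direction $\eta$, and $\eta\tp R\eta=|b|^2/A^2+d\tau^2$. Let $\rho_\theta$ be the density of $Y_\theta$, which is smooth and positive. Put
\[
H(\theta)=\cH(\rho_\theta),\qquad U_\theta=(\nabla V+\nabla\log\rho_\theta)(Y_\theta).
\]
Let $P_\theta$ be the orthogonal projection, in the space of square integrable random vectors, onto the closure of $\{\nabla\psi(Y_\theta):\psi\in C_c^\infty\}$. We define $G(\theta)$ by
\[
\eta\tp G(\theta)\eta'=\ip{P_\theta Y_\theta^\eta}{P_\theta Y_\theta^{\eta'}} .
\]
This is the pullback Wasserstein metric of \cite{LLZZ}. Indeed, $P_\theta Y_\theta^\eta=\nabla\psi(Y_\theta)$, where $\psi$ is the weak solution of $-\nabla\cdot(\rho_\theta\nabla\psi)=\partial_\eta\rho_\theta$.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(i)] $\nabla\log\rho_\theta(Y_\theta)=-\E[N|Y_\theta]/\sigma$. In particular, its norm is at most $\sqrt d/\sigma$.
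\item[(ii)] The range of $P_\theta$ contains $\nabla\psi(Y_\theta)$ whenever $\psi\in W^{1,2}_{\rm loc}$ and $\nabla\psi\in L^2(\rho_\theta)$.
\item[(iii)] $G$ is continuous, $H$ is $C^1$, and $\nabla H(\theta)\cdot\eta=\ip{U_\theta}{Y_\theta^\eta}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}.

\subsection{The equation at the particle level}
By Lemma \ref{reg} and Peano's theorem, \eqref{ODE} has local $C^1$ solutions. Our estimates hold for every solution, so uniqueness is not needed. Along a solution write
\[
Y_t=Y_{\theta_t},\qquad v_t=P_{\theta_t}\dot Y_t,\qquad \kappa_t=\big(\dot\theta_t\tp R(\theta_t)\dot\theta_t/d\big)^{1/2}.
\]
Equation \eqref{ODE} says that
\begin{equation}\label{galerkin}
\ip{v_t+U_{\theta_t}}{Y_{\theta_t}^\eta}=-\lambda\,\dot\theta_t\tp R(\theta_t)\eta\qquad\text{for all }\eta\in\R^m .
\end{equation}
Taking $\eta=\dot\theta_t$ gives the dissipation law
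\begin{equation}\label{diss}
\frac d{dt}H(\theta_t)=-\|v_t\|^2-\lambda d\,\kappa_t^2 .
\end{equation}

\section{Numerical method}\label{s4}
\subsection{Choice of the pushforward maps}
We need only one property of the space $E$.

\begin{definition}\label{order}
The space $E$ has \emph{order $k$} if for every $f\in\Hs$ there is $T\in E$ with
\[
\|T\|_1\le2\|f\|_1,\qquad\|f-T\|\le k^{-1/2}\|f\|_1 .
\]
\end{definition}

\begin{lemma}\label{poly}
Let $k\ge1$ be an integer. The polynomial maps of degree at most $k$ form a space of order $k$, with $m\le(d+1)^{k+1}$. There is also a space of order $k$ of the form $\{\sum_{l\le n}u_l\tanh(w_l\cdot z+c_l):u_l\in\R^d\}$, with $n\le(k+1)(d+1)^k$.
\end{lemma}

\begin{proof}
Let $f=\sum_jf_j$ be the decomposition by Hermite degree. Then $\|f\|_1^2=\sum_j(1+j)\|f_j\|^2$. Hence $q=\sum_{j\le k}f_j$ satisfies $\|q\|_1\le\|f\|_1$ and $\|f-q\|\le(k+2)^{-1/2}\|f\|_1$. The scalar polynomials of degree at most $k$ form a space of dimension $\binom{d+k}k\le(d+1)^k$.

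This scalar space has a basis of powers $(1+w\cdot z)^k$. Fix $c$ with $\tanh^{(k)}(c)\ne0$. The $k$th difference quotient at $0$ of $x\mapsto\tanh(c+x(1+w\cdot z))$ uses $k+1$ neurons. As the step tends to zero, it converges in the Gaussian Sobolev norm to $\tanh^{(k)}(c)(1+w\cdot z)^k$, by dominated convergence. So for every $\delta>0$ there is a network space of the stated size that contains, for each polynomial map $q$ of degree at most $k$, an element $T$ with $\|T-q\|_1\le\delta\|q\|_1$. Take $\delta=k^{-1/2}-(k+2)^{-1/2}$.
\end{proof}

\subsection{Initialization}
Choose $\sigma_0\in(0,1]$ and a space $E$ of order $k\ge\sigma_0^{-4}$. Let $T_{a_0}$ approximate $T^0$ as in Definition \ref{order}. For $\rho_0=p$ and polynomial $E$, one can take the identity map. Both \eqref{ODE} and \eqref{scheme} start from $\theta_0=(a_0,\log\sigma_0)$.

\begin{lemma}\label{init}
We have $A(\theta_0)\le C$, $\ W_2(\rho_{\theta_0},\rho_0)\le C\sigma_0\sqrt d$, and
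$H(\theta_0)\le\cH(\rho_0)+C\sigma_0d\le V(0)+Cd$.
\end{lemma}

\begin{proof}
We have $|a_0|\le2\sqrt{Kd}$ and $\|T_{a_0}-T^0\|\le\sigma_0^2\sqrt{Kd}$. This gives the first two bounds and $|\E V(Y_{\theta_0})-\int V\rho_0|\le C\sigma_0d$. Adding $\sigma_0N$ to $T^0(Z)$ does not increase $\int\rho\log\rho$. Now apply Lemma \ref{reg}(i) and (iii), with zero potential, to the space $E+\R T^0$. Replacing $T^0$ by $T_{a_0}$ then changes $\int\rho\log\rho$ by at most $(\sqrt d/\sigma_0)\|T_{a_0}-T^0\|\le C\sigma_0d$. Finally, the Gaussian logarithmic Sobolev inequality gives $\KL(\rho_0\|p)\le Cd$, and hence $\cH(\rho_0)\le V(0)+Cd$.
\end{proof}

\section{Error estimates and asymptotic properties}\label{s5}
\subsection{The weak residual}
The quantity that replaces $\delta_0$ is
\[
r(\theta,\eta)=\sup_g\frac{|\ip{Y_\theta^\eta+U_\theta}{g(Y_\theta)}|}{\sqrt d+\|g(Y_\theta)\|},
\]
where $g$ ranges over the $1$-Lipschitz gradient fields on $\R^d$. By Lemma \ref{reg}(ii), $r(\theta,\eta)\le\|P_\theta Y_\theta^\eta+U_\theta\|$. For comparison, $\delta_0=\sup_\theta\min_\eta\|P_\theta Y_\theta^\eta+U_\theta\|^2$. By Lemma \ref{reg}(i),
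\begin{equation}\label{noscore}
\ip{U_\theta}{g(Y_\theta)}=\ip{\nabla V(Y_\theta)-N/\sigma}{g(Y_\theta)} .
\end{equation}
So $r$ is locally bounded and, as a supremum of continuous functions, measurable.

\subsection{Dimension-free stability}
The derivative of $W_2^2$ involves an optimal map, which need not be Lipschitz. We work instead with
\[
F(\mu,\nu)=\inf_{Y\sim\mu,\ X\sim\nu}\Big\{\tfrac12\|Y-X\|^2+\tfrac12\|\E[Y-X|Y]\|^2\Big\}.
\]
Clearly $\frac12W_2^2\le F\le W_2^2$.

\begin{lemma}\label{F}
\begin{enumerate}
\item[(a)] $|F(\mu,\nu)^{1/2}-F(\mu,\nu')^{1/2}|\le W_2(\nu,\nu')$.
\item[(b)] $F(S_h\mu,S_h\nu)\le\big(1+\sqrt2(e^{Kh}-1)\big)^2F(\mu,\nu)$.
\item[(c)] For all $\mu,\nu$ there is a $1$-Lipschitz gradient field $g$, with $\|g\|_{L^2(\mu)}\le W_2(\mu,\nu)$, such that
\[
\big|F(\law Y',\nu)-F(\mu,\nu)-2\ip{g(Y)}{Y'-Y}\big|\le\|Y'-Y\|^2
\]
whenever $Y\sim\mu$ and $Y'$ is square integrable on the same probability space.
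\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $Y$, the expression $n_Y(\Delta)=(\frac12\|\Delta\|^2+\frac12\|\E[\Delta|Y]\|^2)^{1/2}$ is a norm, and $n_Y\le\|\cdot\|\le\sqrt2\,n_Y$. Part (a) follows from the triangle inequality after gluing couplings.

For (b), take a coupling $(Y,X)$ and run both diffusions with one Brownian motion $B$, independent of $(Y,X)$. Call the results $Y^h,X^h$, and put $\Delta=Y-X$. Since $Y^h$ is a function of $(Y,B)$, we have $\E[\Delta|Y^h]=\E[\,\E[\Delta|Y]\,|Y^h]$. Therefore $n_{Y^h}(\Delta)\le n_Y(\Delta)$. By \eqref{sync},
\[
n_{Y^h}(Y^h-X^h)\le n_Y(\Delta)+(e^{Kh}-1)\|\Delta\|\le\big(1+\sqrt2(e^{Kh}-1)\big)n_Y(\Delta).
\]

For (c), expanding the squares gives
\[
n_Y(Y-X)^2=\tfrac12\|X\|^2-\|Y\|^2+\tfrac12\|2Y-\E[X|Y]\|^2 .
\]
Apply Theorem \ref{GJ} to $\law(2Y)$ and $\nu$, and let $\varphi$ be the resulting convex function. On the probability space of $(Y,Y')$, let $\mathcal C$ be the set of square integrable random vectors whose law is $\le_c\nu$. This set is closed and convex, and it contains $\nabla\varphi(2Y)$ by Jensen's inequality. By Theorem \ref{GJ}, no point of $\mathcal C$ is closer to $2Y$. Hence
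\begin{equation}\label{dist}
F(\law Y,\nu)=\tfrac12\int|x|^2d\nu-\|Y\|^2+\tfrac12\operatorname{dist}(2Y,\mathcal C)^2 ,
\end{equation}
and the same formula holds for $Y'$.

In a Hilbert space, $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is convex. Its gradient is the identity minus the projection onto $\mathcal C$, and this map is $1$-Lipschitz. So the right side of \eqref{dist} has gradient $2g(Y)$ at $Y$, where $g(y)=y-\nabla\varphi(2y)$. Its first-order Taylor remainder lies between $-\|Y'-Y\|^2$ and $\|Y'-Y\|^2$. The field $g$ is a gradient, and it is $1$-Lipschitz because $0\preceq\nabla^2\varphi\preceq I$ almost everywhere. For the optimal coupling, $g(Y)=\E[Y-X|Y]$. Thus $\|g(Y)\|^2\le F(\mu,\nu)\le W_2^2(\mu,\nu)$.
\end{proof}

\begin{theorem}[Stability]\label{stab}
Let $\theta_t$ be any continuous, piecewise $C^1$ curve, and put $w(t)=W_2(\rho_{\theta_t},\rho_t)$. Then
\[
w(t)^2\le2e^{3Kt}\Big(w(0)^2+2\int_0^t\big(\sqrt d+w(u)\big)\,r(\theta_u,\dot\theta_u)\,du\Big).
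\]
\end{theorem}

\begin{proof}
By Lemma \ref{F}(a) and (c), $F$ is Lipschitz on $W_2$-bounded sets. So $f(t)=F(\rho_{\theta_t},\rho_t)$ is continuous. Fix $t$, write $Y=Y_{\theta_t}=T_a(Z)+\sigma N$, and let $\dot Y$ and $\dot\theta_t$ denote right derivatives. For $h>0$ put
\[
\widetilde Y=Y+h\big(N/\sigma-\nabla V(Y)\big).
\]
We first show that $W_2(S_h\rho_{\theta_t},\law\widetilde Y)=o(h)$ as $h\to0$. Let $Y^\circ=Y+\sqrt2B_h$, with $B$ an independent Brownian motion. Since $\nabla V$ is Lipschitz, the diffusion started at $Y$ differs at time $h$ from $Y^\circ-h\nabla V(Y^\circ)$ by $O(h^{3/2})$ in $L^2$. Moreover $Y^\circ$ has the same law as
\[
T_a(Z)+(\sigma^2+2h)^{1/2}N=Y+hN/\sigma+O(h^2).
\]
This proves the claim.

Let $g$ be the field of Lemma \ref{F}(c) for the pair $(\rho_{\theta_t},\rho_{t+h})$. It depends on $h$, and $\|g(Y)\|\le w(t)+o(1)$. Apply (c) with $Y'=Y_{\theta_{t+h}}$ and with $Y'=\widetilde Y$, and subtract. Using \eqref{noscore}, we obtain
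\begin{align*}
f(t+h)-F(S_h\rho_{\theta_t},S_h\rho_t)&=2h\ip{g(Y)}{\dot Y+\nabla V(Y)-N/\sigma}+o(h)\\
&\le2h\big(\sqrt d+w(t)\big)r(\theta_t,\dot\theta_t)+o(h).
\end{align*}
By (b) and $2\sqrt2\le3$, the upper right derivative of $f$ is at most $3Kf+2(\sqrt d+w)r$ at every $t$. This bound is measurable and locally bounded, and $f$ is continuous, so it can be integrated. The theorem follows from $\frac12w^2\le f\le w^2$.
\end{proof}

\subsection{Consistency and a priori bounds}
The next lemma passes from the finitely many tests in \eqref{galerkin} to all Lipschitz tests.

\begin{lemma}\label{cons}
Let $E$ have order $k$, and let $\theta$ satisfy $\sigma\le1$ and $A\le\sigma\sqrt k$. Suppose that a square integrable random vector $v$ and a number $\beta\ge0$ satisfy
\begin{equation}\label{hyp}
|\ip{v+U_\theta}{Y_\theta^\eta}|\le\beta\sqrt d\,\big(\eta\tp R(\theta)\eta\big)^{1/2}\qquad\text{for all }\eta.
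\end{equation}
Put $\gamma=\beta+\sigma\|v+\nabla V(Y_\theta)\|/\sqrt d$. Then every $1$-Lipschitz $g:\R^d\to\R^d$ satisfies
\[
|\ip{v+U_\theta}{g(Y_\theta)}|\le4(\gamma+\sqrt\gamma)\sqrt d\,\big(\sqrt d+\|g(Y_\theta)\|\big).
\]
\end{lemma}

\begin{proof}
Write $Y=Y_\theta$, $\ \Gamma=v+U_\theta$, $\ \Sigma=\nabla\log\rho_\theta(Y)$ and $M=\sqrt d+\|g(Y)\|$. Lemma \ref{reg}(i) gives $\ip\Sigma{\sigma N}=-\sigma^2\|\Sigma\|^2$. So \eqref{hyp} with $\eta=(0,1)$ yields
\[
\sigma^2\|\Sigma\|^2=\ip{v+\nabla V(Y)}{\sigma N}-\ip\Gamma{\sigma N}\le\gamma d .
\]
It follows that
\begin{equation}\label{fisher}
\sigma\|\Gamma\|\le(\gamma+\sqrt\gamma)\sqrt d .
\end{equation}

Let $f=g\circ T_a$. Then $\|g(Y)-f\|\le\sigma\sqrt d$, so $\|f\|\le M$. Since $g$ is $1$-Lipschitz, $\|\nabla f\|_F\le\|\nabla T_a\|_F$ almost everywhere. Hence $\|f\|_1^2\le M^2+|a|^2\le A^2M^2$. By Definition \ref{order} there is $b$ with
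\[
|b|\le2AM,\qquad\|f-T_b\|\le AM/\sqrt k\le\sigma M .
\]
In particular $\|g(Y)-T_b\|\le2\sigma M$. For $\eta=(b,0)$ we have $\eta\tp R\eta\le4M^2$. Therefore
\[
|\ip\Gamma{g(Y)}|\le\|\Gamma\|\,\|g(Y)-T_b\|+|\ip\Gamma{T_b}|\le2\sigma\|\Gamma\|M+2\beta\sqrt d\,M .
\]
Now use \eqref{fisher} and $\beta\le\gamma$.
\end{proof}

\begin{lemma}\label{apriori}
Let $\lambda\in(0,1]$. Every solution of \eqref{ODE} starting from $\theta_0$ extends to $[0,\infty)$ and satisfies
\begin{equation}\label{energy}
\sup_{t\le t_*}\|Y_t\|^2+\int_0^{t_*}\big(\|v_t\|^2+\lambda d\,\kappa_t^2\big)\,dt\le Cd .
\end{equation}
There is $C_0=C_0(K,t_*)$ such that, if $\sigma_0\le\exp(-C_0/\sqrt\lambda)$, then on $[0,t_*]$
\begin{equation}\label{range}
A\le\sigma_0^{-1/4},\qquad\sigma_0^{5/4}\le\sigma\le\sigma_0^{3/4}\le\sqrt\lambda,\qquad A\le\sigma\sqrt k .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\KL(\rho_\theta\|p)\ge0$ and the bounds on $V$ give a constant $C_1=C_1(K)$ such that
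\[
\Psi:=H(\theta_t)-V(0)+C_1(d+\|Y_t\|^2)\ge\|Y_t\|^2 .
\]
By Lemma \ref{init}, $\Psi(0)\le Cd$. By Lemma \ref{reg}(ii), $\frac d{dt}\|Y_t\|^2=2\ip{Y_t}{v_t}$. So \eqref{diss} gives
\[
\dot\Psi\le-\tfrac12\|v_t\|^2-\lambda d\,\kappa_t^2+2C_1^2\Psi .
\]
Gronwall's inequality proves \eqref{energy} for as long as the solution exists. In particular $\int_0^{t_*}\kappa_t\,dt\le C/\sqrt\lambda$. The definition of $R$ gives
\[
|\dot s|\le\kappa_t,\qquad\Big|\frac d{dt}\log A\Big|=\frac{|a\cdot\dot a|}{dA^2}\le\frac{|\dot a|}{\sqrt d\,A}\le\kappa_t .
\]
Hence $\theta_t$ stays bounded on bounded time intervals, and the solution is global. Moreover $A$, $\sigma/\sigma_0$ and $\sigma_0/\sigma$ are at most $Ce^{C/\sqrt\lambda}$. This is at most $\sigma_0^{-1/4}$ when $C_0$ is large. For $C_0\ge2$ we also have $\sigma_0^{3/4}\le e^{-1/\sqrt\lambda}\le\sqrt\lambda$. Finally, $A/\sigma\le\sigma_0^{-3/2}\le\sqrt k$.
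\end{proof}

\subsection{Error estimates in continuous time}
\begin{theorem}[Main theorem]\label{main}
There are constants $C_0,C$, depending only on $K$ and $t_*$, with the following property. Let
\begin{equation}\label{choice}
0<\lambda\le1,\qquad0<\sigma_0\le\exp(-C_0/\sqrt\lambda),\qquad k\ge\sigma_0^{-4},
\end{equation}
and let $E$ have order $k$. Then, in every dimension and for all $V,\rho_0$ satisfying Assumption \ref{ass}, every solution of \eqref{ODE} starting from $\theta_0$ satisfies
\begin{align}
W_2(\rho_{\theta_t},\rho_t)&\le C\lambda^{1/8}\sqrt d,&&0\le t\le t_*,\label{m1}\\
|H(\theta_t)-\cH(\rho_t)|&\le C\lambda^{1/16}d,&&0\le t\le t_*,\label{m2}\\
\KL(\rho_{\theta_t}\|\rho_t)&\le C\lambda^{1/16}d,&&2\lambda^{1/8}\le t\le t_*.\label{m3}
\end{align}
\end{theorem}

The statement in the introduction follows from Lemma \ref{poly} on taking $\lambda=(\varepsilon/C)^8$, with $C\ge2$, and $\sigma_0=\exp(-C_0/\sqrt\lambda)$. By \eqref{range}, the bound \eqref{m1} also holds for the noise-free pushforward $(T_{a_t})_\sharp p$.

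\begin{proof}
\emph{Wasserstein error.} By \eqref{galerkin} and the Cauchy--Schwarz inequality, \eqref{hyp} holds with $v=v_t$ and $\beta=\lambda\kappa_t$. By \eqref{range}, Lemma \ref{cons} applies. By \eqref{energy} and \eqref{range}, the corresponding numbers $\gamma_t$ satisfy
\[
\int_0^{t_*}\gamma_t\,dt\le\lambda\int_0^{t_*}\kappa_t\,dt+\sqrt{\lambda/d}\int_0^{t_*}\|v_t+\nabla V(Y_t)\|\,dt\le C\sqrt\lambda .
\]
For a Lipschitz gradient field $g$, Lemma \ref{reg}(ii) gives $\ip{v_t}{g(Y_t)}=\ip{\dot Y_t}{g(Y_t)}$. Therefore
\begin{equation}\label{intres}
\int_0^{t_*}r(\theta_t,\dot\theta_t)\,dt\le4\sqrt d\int_0^{t_*}(\gamma_t+\sqrt{\gamma_t})\,dt\le C\lambda^{1/4}\sqrt d .
\end{equation}
We have $w(t)\le C\sqrt d$ by \eqref{energy}, \eqref{EDE} and \eqref{BV}. Also $w(0)\le C\sigma_0\sqrt d$ by Lemma \ref{init}. Theorem \ref{stab} now gives \eqref{m1}.

\emph{Free energy.} The bound $\cH(\rho_t)-H(\theta_t)\le C\lambda^{1/8}d$ follows from \eqref{HWI}, \eqref{BV} and \eqref{m1}. For the opposite bound, the case $t=0$ is Lemma \ref{init}. Let $t>0$ and $n=\lceil\lambda^{-1/16}\rceil$. Put
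\[
\ell=t/n,\qquad t_i=i\ell,\qquad J=\cH(\rho_0)-\cH(\rho_t),\qquad\omega_i=W_2(\rho_{\theta_{t_i}},\rho_{\theta_{t_{i+1}}}).
\]
The curve $\rho_{\theta_u}$ has metric speed $\|v_u\|$ for almost every $u$ \cite[Theorem 8.3.1 and Proposition 8.4.5]{AGS}. So $\sum_{i<n}\omega_i^2/\ell\le\int_0^t\|v_u\|^2du$. By \eqref{EDE} and \eqref{BV}, $\sum_{i<n}\ell\,\cI(\rho_{t_i})\le J+Cd/n$. The distance $W_2(\rho_{t_i},\rho_{t_{i+1}})$ is at most $C\ell\sqrt d$, and by \eqref{m1} it is also at most $\omega_i+C\lambda^{1/8}\sqrt d$. Summing \eqref{HWI} over the partition gives
\begin{align*}
J&\le\sum_{i<n}\cI(\rho_{t_i})^{1/2}\omega_i+C(n\lambda^{1/8}+1/n)d\\
&\le\frac12\sum_{i<n}\ell\,\cI(\rho_{t_i})+\frac12\sum_{i<n}\frac{\omega_i^2}\ell+C\lambda^{1/16}d
\le\frac J2+\frac12\int_0^t\|v_u\|^2du+C\lambda^{1/16}d .
\end{align*}
By \eqref{diss} and Lemma \ref{init},
\[
H(\theta_t)\le H(\theta_0)-\int_0^t\|v_u\|^2du\le\cH(\rho_0)-J+C\lambda^{1/16}d .
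\]
This proves \eqref{m2}.

\emph{Relative entropy.} Let $\tau=\lambda^{1/8}$, $t\ge2\tau$ and $\mu=S_\tau\rho_{\theta_t}$. By \eqref{m1}, \eqref{sync}, \eqref{EDE} and \eqref{BV}, both $W_2(\rho_{\theta_t},\rho_{t-2\tau})$ and $W_2(\mu,\rho_t)$ are at most $C\tau\sqrt d$. So \eqref{harnack} and \eqref{HWI} give
\[
\KL(\mu\|\rho_{t-\tau})\le C\tau d,\qquad\cH(\mu)\ge\cH(\rho_t)-C\tau d .
\]
Also $\cH(\mu)\le H(\theta_t)<\infty$, so $\log(e^V\rho_{t-\tau})$ is $\mu$-integrable. Since $e^V\rho_t=Q_\tau(e^V\rho_{t-\tau})$, Jensen's inequality gives
\[
\int\log(e^V\rho_t)\,\rho_{\theta_t}\ge\int\log(e^V\rho_{t-\tau})\,d\mu=\cH(\mu)-\KL(\mu\|\rho_{t-\tau})\ge\cH(\rho_t)-C\tau d .
\]
The left side equals $H(\theta_t)-\KL(\rho_{\theta_t}\|\rho_t)$. Thus \eqref{m3} follows from \eqref{m2}.
\end{proof}

\subsection{Asymptotic convergence}
\begin{theorem}\label{uniform}
For every $\varepsilon>0$ and $\alpha>0$ there are $\lambda,\sigma_0,k$, depending only on $\varepsilon,K,\alpha$, with the following property. If $E$ has order $k$ and $\rho_*$ satisfies {\rm LSI}$(\alpha)$, then every solution of \eqref{ODE} starting from $\theta_0$ satisfies, for all $t\ge0$,
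\[
W_2(\rho_{\theta_t},\rho_t)\le\varepsilon\sqrt d,\qquad
\KL(\rho_{\theta_t}\|\rho_*)\le e^{-2\alpha t}\KL(\rho_0\|\rho_*)+\varepsilon d .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon'=\min\{\varepsilon/2,\alpha\varepsilon^2/16\}$. We have $\KL(\rho_0\|\rho_*)\le\cI(\rho_0)/(2\alpha)\le C(K)d/\alpha$. By \eqref{LSI} there is $t_*=t_*(\varepsilon,K,\alpha)$ with $\KL(\rho_t\|\rho_*)\le\varepsilon'd$ for $t\ge t_*$. Choose the parameters in Theorem \ref{main} so that the right sides of \eqref{m1} and \eqref{m2} are at most $\varepsilon\sqrt d$ and $\varepsilon'd$. Both claims then hold on $[0,t_*]$.

For $t\ge t_*$, \eqref{diss} gives $\KL(\rho_{\theta_t}\|\rho_*)\le\KL(\rho_{\theta_{t_*}}\|\rho_*)\le2\varepsilon'd$. By \eqref{LSI}, both $\rho_{\theta_t}$ and $\rho_t$ are then within $\varepsilon\sqrt d/2$ of $\rho_*$.
\end{proof}

\subsection{Error estimate for the time discrete scheme}
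In this subsection the constants may also depend on $\alpha$.

\begin{theorem}\label{discrete}
Suppose that $\rho_*$ satisfies {\rm LSI}$(\alpha)$. There are constants $C_0,C$, depending only on $K,t_*,\alpha$, with the following property. If \eqref{choice} holds, $E$ has order $k$ and $0<h\le\sigma_0^4$, then \eqref{scheme} is solvable, and every sequence of minimizers satisfies
\[
W_2(\rho_{\theta_n},\rho_{nh})\le C\lambda^{1/8}\sqrt d\qquad\text{whenever }nh\le t_* .
\]
\end{theorem}

\begin{proof}
\emph{A priori bounds.} Minimizers exist because $H$ is continuous and bounded below. Put
\[
\eta_n=(\theta_{n+1}-\theta_n)/h,\qquad v_n=P_{\theta_n}Y_{\theta_n}^{\eta_n},\qquad\kappa_n=\big(\eta_n\tp R(\theta_n)\eta_n/d\big)^{1/2}.
\]
Comparing with $\theta=\theta_n$ in \eqref{scheme} gives $\frac h2(\|v_n\|^2+\lambda d\kappa_n^2)\le H(\theta_n)-H(\theta_{n+1})$. By Lemma \ref{init} and LSI$(\alpha)$, $\KL(\rho_{\theta_0}\|\rho_*)\le Cd$. Together with \eqref{LSI}, this yields
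\begin{equation}\label{denergy}
\sum_nh\big(\|v_n\|^2+\lambda d\,\kappa_n^2\big)\le Cd,\qquad\|Y_{\theta_n}\|\le C\sqrt d .
\end{equation}
From now on we consider only indices with $(n+1)h\le t_*$, so that $\sum h\kappa_n\le C/\sqrt\lambda$. In one step $s$ changes by at most $h\kappa_n$, and $A(\theta_{n+1})\le(1+h\kappa_n)A(\theta_n)$. As in Lemma \ref{apriori}, \eqref{range} therefore holds at the nodes when $C_0$ is large. Let $\theta(t)$ be the linear interpolant and $Y(t)=Y_{\theta(t)}$. By convexity, \eqref{range} and $\|Y(t)\|\le C\sqrt d$ hold along it. For large $C_0$ we also have $h\kappa_n\le(Ch/\lambda)^{1/2}\le\sigma_0$, and hence $R(\theta_n)\preceq4R(\theta_{n+1})$.

\emph{Residual at the nodes.} The optimality condition for \eqref{scheme} is
\[
\ip{v_n}{Y_{\theta_n}^\eta}+\ip{U_{\theta_{n+1}}}{Y_{\theta_{n+1}}^\eta}=-\lambda\,\eta_n\tp R(\theta_n)\eta\qquad\text{for all }\eta=(b,\tau).
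\]
By \eqref{range}, $\|Y_{\theta_{n+1}}^\eta-Y_{\theta_n}^\eta\|\le|\tau|\sqrt{\lambda d}$. So \eqref{hyp} holds at $\theta_{n+1}$ with $v=v_n$ and $\beta=2\lambda\kappa_n+\sqrt{\lambda/d}\,\|v_n\|$. By \eqref{denergy}, the numbers $\gamma_n$ of Lemma \ref{cons} satisfy $\sum h\gamma_n\le C\sqrt\lambda$.

\emph{Residual between the nodes.} For $t,t'\in[nh,(n+1)h]$, with derivatives taken within this interval,
\begin{gather*}
\|v_n\|,\ \|\dot Y(t)\|\le\sigma_0^{-1/4}\kappa_n\sqrt d,\qquad\|Y(t)-Y(t')\|\le\sigma_0^{-1/4}h\kappa_n\sqrt d\le\sqrt d,\\
\|\dot Y(t)-\dot Y(t')\|\le h\kappa_n^2\sqrt d,\qquad|\sigma(t)^{-1}-\sigma(t')^{-1}|\le\sigma_0^{-5/4}h\kappa_n .
\end{gather*}
Let $g$ be a $1$-Lipschitz gradient field and $M=\sqrt d+\|g(Y(t))\|$. Since $\ip{v_n}{g(Y_{\theta_n})}=\ip{\dot Y(nh)}{g(Y_{\theta_n})}$, these bounds give
\[
\big|\ip{\dot Y(t)}{g(Y(t))}-\ip{v_n}{g(Y_{\theta_{n+1}})}\big|\le3\sigma_0^{-1/2}h\kappa_n^2\sqrt d\,M .
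\]
With \eqref{noscore} they also give
\[
\big|\ip{U_{\theta(t)}}{g(Y(t))}-\ip{U_{\theta_{n+1}}}{g(Y_{\theta_{n+1}})}\big|\le C\sigma_0^{-3/2}h\kappa_n\sqrt d\,M .
\]
Moreover $\sqrt d+\|g(Y_{\theta_{n+1}})\|\le2M$. Lemma \ref{cons} therefore yields
\[
r(\theta(t),\eta_n)\le C\sqrt d\,\big(\gamma_n+\sqrt{\gamma_n}+\sigma_0^{-2}h(1+\kappa_n^2)\big).
\]
The time integral of the last term in the bracket is at most $C\sigma_0^2/\lambda\le C\lambda^{1/3}$. So the interpolant satisfies the final bound in \eqref{intres}, and Theorem \ref{stab} completes the proof.
\end{proof}

\begin{remark}\label{hatG}
Replacing $P_\theta$ by the identity gives the metric $\eta\tp\widehat G\eta=\|Y_\theta^\eta\|^2$ of \cite{JLWYZ}, which is diagonal in the Hermite basis. Theorems \ref{main}, \ref{uniform} and \ref{discrete} hold for it with the same proofs. We used only that the metric is continuous, that $P_\theta$ is an orthogonal projection satisfying Lemma \ref{reg}(ii), and that $\|v_t\|$ bounds the metric speed.
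\end{remark}

\section{A lower bound on the number of parameters}\label{s6}
The samples $Y_\theta$ lie in the $m$-dimensional linear space $E+\R N$. Letting $t\to\infty$ in Theorem \ref{uniform} shows that this space approximates all the corresponding Gibbs distributions. By the next theorem, the exponent of $d$ in $m$ must then diverge as $\varepsilon\to0$.

\begin{theorem}\label{lower}
For every integer $j\ge2$ there is $c_j>0$ such that the following holds for all large $d$. Let $\mathcal Y$ be a linear space of square integrable random vectors in $\R^d$. Suppose that for every smooth $V$ with $\nabla V(0)=0$ and $\frac12I\preceq\nabla^2V\preceq\frac32I$, some $Y\in\mathcal Y$ satisfies $W_2(\law Y,\rho_*)\le c_j\sqrt d$. Then $\dim\mathcal Y\ge c_jd^j$.
\end{theorem}

\begin{proof}
In this proof the constants depend only on $j$. Let $n=\binom dj$, and fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and vanishes on $[4,\infty)$. For $\omega\in\{\pm1\}^n$ put
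\[
q_\omega(y^1,\dots,y^j)=d^{-1/2}\!\!\sum_{i_1<\dots<i_j}\!\!\omega_{i_1\dots i_j}\,y^1_{i_1}\cdots y^j_{i_j},\qquad
f_\omega(x)=d\,\chi\Big(\frac{|x|^2}d\Big)\,q_\omega\Big(\frac x{\sqrt d},\dots,\frac x{\sqrt d}\Big).
\]
For fixed unit vectors and uniformly random $\omega$, Hoeffding's inequality gives $\mathbb P(|q_\omega|>u)\le2e^{-du^2/2}$. The unit sphere has a $1/(2j)$-net with at most $(5j)^d$ points. By a union bound, the multilinear form $q_\omega$ has norm at most $C$ for at least half of all $\omega$. For these $\omega$, the derivatives of $f_\omega$, viewed as multilinear forms, satisfy
\begin{equation}\label{derivs}
\|\nabla^lf_\omega\|\le Cd^{1-l/2},\qquad l=1,2,3 .
\end{equation}
A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. So we can select at least $\frac12e^{n/8}$ such $\omega$, any two of which differ in at least $n/4$ places.

Let $V_\omega=|x|^2/2+\beta f_\omega$, where $\beta>0$ is a small constant, and let $\pi_\omega\propto e^{-V_\omega}$. By \eqref{derivs}, $V_\omega$ is admissible. The Gaussian Talagrand and logarithmic Sobolev inequalities give $W_2(\pi_\omega,p)\le C\beta\sqrt d$.

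Take two selected points $\omega\ne\omega'$ and put $g=\nabla(f_\omega-f_{\omega'})$. Under $p$, the functions $\chi(|x|^2/d)\,x_{i_1}\cdots x_{i_j}$ are centered and orthogonal, by sign symmetry. For large $d$ their second moments are at least $1/2$. The Gaussian Poincar\'e inequality gives
\[
\|g\|_{L^2(p)}^2\ge\operatorname{Var}_p(f_\omega-f_{\omega'})\ge\tfrac12d^{1-j}n\ge cd .
\]
Since $g$ is $C$-Lipschitz, $\|g\|^2_{L^2(\pi_\omega)}\ge cd/4$ once $\beta$ is small enough. The function $\psi=\nabla\cdot g-g\cdot\nabla V_{\omega'}$ is supported in $\{|x|\le2\sqrt d\}$, and it is $C\sqrt d$-Lipschitz by \eqref{derivs}. Integration by parts gives
\[
\int\psi\,d\pi_{\omega'}=0,\qquad\int\psi\,d\pi_\omega=\beta\|g\|_{L^2(\pi_\omega)}^2\ge\beta cd/4 .
\]
Hence $W_2(\pi_\omega,\pi_{\omega'})\ge3c'\sqrt d$ for some $c'>0$.

If $c_j\le c'$, the approximants of the $\pi_\omega$ are $c'\sqrt d$-separated points in a ball of radius $C\sqrt d$ in $\mathcal Y$. Comparing volumes gives $(1+2C/c')^{\dim\mathcal Y}\ge\frac12e^{n/8}$, which proves the theorem.
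\end{proof}

\section{Discussion}
At fixed accuracy per coordinate, every Fokker--Planck equation satisfying Assumption \ref{ass} reduces to a gradient system of size polynomial in $d$, on a model that does not depend on the potential. The analysis rests on the weak residual $r$ in place of $\delta_0$. Theorem \ref{stab} holds for an arbitrary curve of parameters, so it also serves as an a posteriori estimate for other ways of evolving the same model.

The result has three limitations. First, it concerns the damped equation on a noisy, possibly non-invertible generator. It does not cover the undamped equation or the planar flows used in \cite{LLZZ}. Second, the degree $\exp(C\varepsilon^{-4})$ is far from practical. Theorem \ref{lower} shows that the degree must diverge, and we do not know whether a degree polynomial in $1/\varepsilon$ suffices for \eqref{ODE}. Third, the inner least squares problems are solved exactly in our analysis, so the theorems do not give a polynomial-time algorithm.

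\appendix
\section{Proof of Lemma \ref{reg}}\label{app}
Let $\phi_\sigma$ be the density of $\sigma N$ and let $X=T_a(Z)$. Then $\rho_\theta(y)=\E\,\phi_\sigma(y-X)$ is bounded, positive, smooth in $y$ and $C^1$ in $(\theta,y)$. For $\eta=(b,\tau)$ define the flux
\[
j_\theta^\eta(y)=\E\big[(T_b(Z)+\tau(y-X))\,\phi_\sigma(y-X)\big]=\rho_\theta(y)\,\E[Y_\theta^\eta|Y_\theta=y].
\]
Differentiation under the expectation gives $\partial_\eta\rho_\theta=-\nabla\cdot j_\theta^\eta$ and $\nabla\rho_\theta=-\sigma^{-2}j_\theta^{(0,1)}$. The second identity is (i).

For (ii), truncating the values of $\psi$ reduces the claim to bounded $\psi$. Multiply $\psi$ by a smooth cutoff that equals $1$ on the ball of radius $n$ and has gradient $O(1/n)$. Since $\rho_\theta$ has finite mass, the gradients of these products converge to $\nabla\psi$ in $L^2(\rho_\theta)$. Mollifying the products completes the proof.

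For (iii), the Cauchy--Schwarz inequality gives
\[
|j_\theta^\eta(y)|^2/\rho_\theta(y)\le\E\big[|T_b(Z)+\tau(y-X)|^2\phi_\sigma(y-X)\big].
\]
For each $y$, the flux, the density and the right side are continuous in $\theta$. The integral of the right side is $\|Y_\theta^\eta\|^2$, which is also continuous. By the generalized dominated convergence theorem,
\begin{equation}\label{cont}
\theta\mapsto j_\theta^\eta/\sqrt{\rho_\theta}\quad\text{is continuous with values in }L^2(dy).
\end{equation}
For $\delta>0$ let $e_\delta(x)=x\log(x+\delta)$. Then $0\le xe_\delta''(x)\le1$, and $xe''_\delta(x)\to1$ as $\delta\to0$ for $x>0$. Both $j_\theta^\eta$ and its divergence are bounded in $L^1$, locally uniformly in $\theta$. So, with $\theta_u=\theta+u\eta$, Fubini's theorem and integration by parts give
\[
\int e_\delta(\rho_{\theta_1})-\int e_\delta(\rho_\theta)=\int_0^1\!\!\int e_\delta''(\rho_{\theta_u})\,\nabla\rho_{\theta_u}\cdot j_{\theta_u}^\eta\,dy\,du .
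\]
Let $\delta\to0$, using monotone convergence on the left and dominated convergence on the right. It follows that $\int\rho_\theta\log\rho_\theta$ has the directional derivative $\int\nabla\rho_\theta\cdot j_\theta^\eta/\rho_\theta$, which is continuous by \eqref{cont}. The term $\E V(Y_\theta)$ is $C^1$ because $\nabla V$ is Lipschitz. This proves the claims about $H$.

It remains to show that $G$ is continuous. The formula
\[
\eta\tp G(\theta)\eta=\sup_{\psi\in C_c^\infty}\big\{2\ip{\nabla\psi(Y_\theta)}{Y_\theta^\eta}-\|\nabla\psi(Y_\theta)\|^2\big\}
\]
shows that this quadratic form is lower semicontinuous in $\theta$. Now let $\zeta$ range over the divergence-free fields in $C_c^\infty(\R^d;\R^d)$. By de Rham's theorem, a field in $L^2(\rho_\theta)$ is orthogonal to all $\zeta/\rho_\theta$ exactly when it is the gradient of a function in $W^{1,2}_{\rm loc}$. Together with (ii), this gives
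\[
\eta\tp G(\theta)\eta=\inf_\zeta\int|j_\theta^\eta-\zeta|^2/\rho_\theta\,dy .
\]
Each of these integrals is continuous in $\theta$ by \eqref{cont}, so the form is also upper semicontinuous. Polarization shows that $G$ is continuous.\qed

\end{document}
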